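# Learning Recurrent Predictors without Stability: Minimax Bounds for a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning a recurrent predictor from one trajectory rest on the assumption that the candidate predictors forget their state. We determine what can be learned without this assumption. The data are $T$ observations of a stationary process with mixing time $\tau$. The benchmark is the best of $2^d$ arbitrary recurrent predictors with $K$ states each. The learner must return a predictor with frozen parameters and $B$ bits of state. For $B$ between a polylogarithmic threshold and roughly $d$, we show that the minimax excess risk is, up to logarithmic factors,
$$\min\Big\{1,\ \sqrt{(1+K/B)\,d/T}+\tau d/T\Big\}.$$
Stability is therefore unnecessary for the rate $T^{-1/2}$. Its absence has a cost, which can be paid in data or in memory. The mixing time does not enter the leading term, although the class may be misspecified.

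## 1 Introduction

A recurrent predictor summarizes the past in a state that it updates after each observation. Finite automata, filters, recurrent networks and state space sequence models are all of this kind. Such a predictor is often fitted on one long record and then run indefinitely with frozen parameters. Learning theory justifies this procedure when the candidates are *stable*, meaning that the influence of the state fades at a uniform rate. However, stability excludes counting, parity and other forms of state tracking, and a stable model can be approximated by one that looks at a finite window (Miller and Hardt, 2019). To our knowledge, it has been open what can be learned from a single trajectory once stability is dropped.

We answer this question for finite classes of finite-state predictors, which covers every recurrent architecture implemented in finite precision. The data are stationary and $\beta$-mixing. Nothing is assumed about the dynamics of the predictors or about their relation to the data. The losses of a predictor then need not be mixing at any useful rate, and no rule that selects a member of the class has a vanishing worst-case excess risk. We therefore allow the learner to return a recurrent predictor with a larger state, and we ask how the risk depends on the size of that state.

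Our main results are an oracle inequality and a matching lower bound. They show that the minimax excess risk is of order
$$\min\Big\{1,\ \sqrt{\Big(1+\frac KB\Big)\frac dT}+\frac{\tau d}{T}\Big\}\tag{1}$$
up to logarithmic factors. With a state of polylogarithmic size, the sample size must grow in proportion to the number of states $K$. Enlarging the state reduces this factor proportionally.

We give two applications. For classes of memoryless predictors, a polylogarithmic state removes the usual deflation of the sample size by the mixing time from the leading term. For recurrent networks with $b$ bits of state and $O(b)$-bit observations, a state of order $b^2$ bits is necessary and sufficient for polynomial sample complexity.

The proof has four steps. We attach to each set of predictors a *reset cost*, the smallest loss attainable when predictor and state may be changed for a fee. The gain from adding a predictor to the set has a mean that is controlled by its median (Proposition 1). Greedy selection by empirical quantiles then finds $O(\log T)$ predictors whose reset cost competes with the whole class (Proposition 2). A predictor with a small state attains this cost online (Proposition 3). The lower bound reduces learning to a search problem with bounded memory (Proposition 4).

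The first two steps are the main new idea. The average loss of an unstable predictor cannot be estimated reliably. The gain, in contrast, is a monotone and subadditive function of the time interval, and depends only on the data in that interval. A quantile therefore determines its mean up to a constant factor and a small additive term. This crude accuracy is enough to reduce the excess risk by a constant factor in each round. It requires only about $d$ blocks of data, so the blocks can have length about $T/d$.

Our work is related to four strands of research.

First, risk bounds for mixing data go back to Yu (1994) and Meir (2000), and concern predictors with a finite window. McDonald, Shalizi and Schervish (2017) treat linear predictors with growing memory by truncation. Gonon, Grigoryeva and Ortega (2020) and Eringis et al. (2024) treat nonlinear recurrences under contraction or stability conditions. Akman et al. (2026) truncate the context of a Transformer and bound the resulting error. Bounds that allow unstable networks, such as those of Koiran and Sontag (1998) and Fatollah Pour and Ashtiani (2023), use independent sequences and apply at the training length.

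Second, the mixing time can be removed from the leading term in well-specified regression (Ziemann and Tu, 2022), whereas it is unavoidable for parameter estimation in misspecified regression (Nagaraj et al., 2020). We remove it for every bounded loss and under arbitrary misspecification, by letting the output keep a small state.

Third, online prediction competes with finite-state predictors on every sequence (Feder, Merhav and Gutman, 1992), but it keeps all that it learns in writable memory. Srinivas et al. (2022), Peng and Zhang (2023) and Peng and Rubinstein (2023) study prediction with expert advice under a memory bound. Applied to our whole class, their regret bounds are exponential in $d$. Proposition 3 adapts the pool algorithm of Peng and Rubinstein to experts that are trajectories of a machine, and we prove it in full. Our lower bounds use the search problems of Shamir (2014) and Raz (2016).

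Fourth, Sharan et al. (2018) and Feng and Meng (2026) study how much memory is needed to represent a good predictor of a given source. In our lower bounds a good predictor with a small state exists. The additional state is needed only because the predictor must be learned.

Section 2 sets out the framework, Section 3 states the main results and Section 4 gives the applications. Section 5 presents the steps of the proofs and Section 6 concludes. The appendices contain the details.

## 2 Basic Definitions and Assumptions

**Data generating process.** The observations $Z_t=(X_t,Y_t)$, $t\ge1$, take values in a standard Borel space. At step $t$ a predictor sees $X_t$, issues a forecast $\hat Y_t$ and then sees $Y_t$. Let $\beta(g)$ be the supremum over $t$ of the total variation distance between the joint law of $(Z_s)_{s\le t}$ and $(Z_s)_{s>t+g}$ and the product of their laws.

**A.1 (Data).** *The process is stationary, and $\beta(g)\le2^{-\lfloor g/\tau\rfloor}$ for all $g\ge0$, where $\tau\ge1$ is an integer.*

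**Predictors.** A recurrent predictor is a recursion
$$\hat Y_t=\psi(S_{t-1},X_t),\qquad S_t=\phi(S_{t-1},Z_t),$$
with measurable maps $\psi,\phi$ and a finite set of states.

**A.2 (Class).** *The class $\mathcal F$ consists of at most $2^d$ recurrent predictors with at most $K$ states each, where $d\ge1$ is an integer.*

A network whose weights occupy $d$ bits and whose state occupies $b$ bits satisfies A.2 with $K=2^b$. There is no condition on $\phi$.

**Loss and risk.** The loss $\ell(\hat y,y)$ takes values in $[0,1]$. For an interval $I$ of steps, $L_f(s,I)$ is the total loss of $f$ on $I$ when it enters $I$ in state $s$. Define
$$R(f)=\min_s\liminf_{t\to\infty}\frac1t\,\mathbb E L_f(s,[1,t]),\qquad R^*=\min_{f\in\mathcal F}R(f).$$

**Learners.** A *$B$-bit predictor* is a recurrent predictor with at most $2^B$ states and a designated initial state. Its maps may use a fresh random seed at every step. A learner knows $\mathcal F$ and $\tau$, observes $Z_1,\dots,Z_T$ and returns a $B$-bit predictor $\hat P$. The risk $R(\hat P)$ is the limit superior of the expected average loss of $\hat P$ on an independent copy of the process, given the training sample.

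The maps of $\hat P$ play the role of frozen weights and are not counted in $B$. Only what is carried from one step to the next is counted. Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

## 3 Performance Bounds

Selecting a member of $\mathcal F$ does not work, even for independent data. Let all labels be $0$ and use the zero-one loss. For $i=1,2$, let $f_i$ predict $0$ until it sees the input $i$ and predict $1$ forever after. Suppose that one of these two inputs has a very small positive probability and the other never occurs. The two risks are $0$ and $1$, and with high probability the sample does not show which is which.

A modest enlargement of the state removes this obstacle.

**Theorem 1.** *Suppose that A.1 and A.2 hold. Let $T\ge2$, $\delta\in(0,1)$, $k\in\{1,\dots,K\}$ and $\lambda=\log_2(4KT/\delta)$. There is a learner whose output has at most $Ck\lambda^9$ bits and satisfies, with probability at least $1-\delta$,*
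$$R(\hat P)\le R^*+C\lambda^3\sqrt{\frac{Kd}{kT}}+C\lambda^2\frac{\tau d}{T}.$$

Both terms are necessary.

**Theorem 2.** *Let $T,d,K,B,\tau$ be positive integers, let $\lambda_0=\log_2(400KB\tau)$, and suppose that $d\ge CB\lambda_0^2$. For binary labels and the zero-one loss there is a class satisfying A.2 with the following property. For every learner with $B$-bit outputs there is a process satisfying A.1 such that*
$$\mathbb ER(\hat P)-R^*\ge\frac1C\min\Big\{1,\ \frac1{\lambda_0}\sqrt{\Big(1+\frac KB\Big)\frac dT}+\frac{\tau d}{\lambda_0^2T}\Big\}.$$

Take $\delta=1/T$ and $k=\min\{K,\lfloor B/(C\lambda^9)\rfloor\}$. The two theorems then give (1), up to powers of $\log(KB\tau T)$, for all
$$C\lambda^9\le B\le d/(C\lambda_0^2).$$

### 3.1 Additional Discussion

The upper limit on $B$ describes the regime of frozen parameters. A state with more than $d$ bits can hold the parameters themselves and continue to learn after deployment.

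The predictor in Theorem 1 restarts periodically, with a period of at most $T/d$. Its guarantee holds on average over each period, so it does not rely on a long burn-in.

The results are statistical. The learner searches over $\mathcal F$, and we make no claim about running time. We have not optimized the logarithmic factors. The inputs in Theorem 2 have up to $O(K+B\tau+\log d)$ bits. For much smaller inputs a better trade-off is available, as Corollary 1 shows, and we do not determine it for every input size.

## 4 Applications

**Memoryless classes.** Let $K=1$. This is agnostic learning of a finite class from mixing data. Blocking gives empirical risk minimization an excess risk of order $\sqrt{\tau d/T}$, up to logarithms. Theorem 1 gives $\sqrt{d/T}+\tau d/T$ with a polylogarithmic state. The sample size for accuracy $\varepsilon$ thus falls from $\tau d/\varepsilon^2$ to $d/\varepsilon^2+\tau d/\varepsilon$. By Theorem 2 this is optimal up to logarithms.

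**Recurrent networks in finite precision.** When $K=2^b$, the factor $K/B$ is exponential in the state size of the benchmark. It can be avoided by storing a window of observations, but the state may have to grow quadratically.

**Corollary 1.** *Let $K=2^b$ and suppose that an observation takes at most $2^a$ values, where $a\ge1$.*

*(i) Suppose that A.1 and A.2 hold. Let $T\ge 2$, $\varepsilon,\delta\in(0,1)$ and $m=\lceil C(b+\log T)/\varepsilon^2+C\tau\log(T/\delta)/\varepsilon\rceil$. If $T\ge Cm(d\log T+\log(1/\delta))$, some learner with $am$-bit outputs has excess risk at most $\varepsilon$ with probability at least $1-\delta$.*

*(ii) There is $\kappa>0$ such that for all large $b$ there is a class with $d=O(b^3)$ and $a=O(b)$ for which the following holds. If $B\le b^2/25$ and $T\le2^{\kappa b}$, every learner with $B$-bit outputs has $\mathbb ER(\hat P)\ge1/22$ on some process with $\tau=1$ and $R^*=0$.*

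For the class in (ii), part (i) attains any fixed accuracy with $O(b^2)$ bits and $O(b^4\log b)$ observations. The sample complexity therefore drops from exponential to polynomial when the state is enlarged by a constant factor. The class itself uses only a table lookup, additions and an inner product over $\mathbb F_2$.

## 5 Proofs of Theorems 1 and 2

### 5.1 The Reset Cost

Let $v_f(I)=\min_sL_f(s,I)$, with $v_f(\emptyset)=0$. For adjacent intervals $I$ and $I'$ we have $v_f(I\cup I')\ge v_f(I)+v_f(I')$. Splitting $[1,t]$ into blocks and using stationarity gives
$$\mathbb Ev_f([1,m])\le mR(f)\quad\text{for every }m.\tag{2}$$

Fix a fee $c\ge0$. For nonempty $G\subseteq\mathcal F$, define the *reset cost* and the *gain* of $f$ by
$$U_G(I)=\min\sum_j\Big(c+\min_{f'\in G}v_{f'}(I_j)\Big),\qquad D_{G,f}(I)=\max_{I'\subseteq I}\big(U_G(I')-v_f(I')\big).$$
The outer minimum is over partitions of $I$ into intervals $I_j$, and $U_G(\emptyset)=0$. The maximum is over subintervals, including the empty one. Both quantities depend only on the observations in $I$.

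**Lemma 1.** *Write $D=D_{G,f}$.*

*(i) $D$ is monotone under inclusion, $0\le D(I)\le|I|+c$, and $D(I\cup I')\le D(I)+D(I')$ for adjacent $I,I'$.*

*(ii) $U_G(I)-v_f(I)\le D(I)\le U_G(I)-U_{G\cup\{f\}}(I)+3c$.*

By part (ii), a large excess cost implies a large gain, and a large gain can be collected by adding one predictor. Part (i) implies that the expected gain cannot be due to rare events alone.

**Proposition 1.** *Suppose that the process is stationary and $\beta(g)\le1/(2m^2)$. If $x\ge0$ and $\mathbb P(D_{G,f}([1,m])>x)\le1/2$, then*
$$\mathbb ED_{G,f}([1,m])\le3x+2(g+1+c).$$

The proof is a stopping time argument of the kind introduced by Hoffmann-Jørgensen (1974). The bound is the same for all $G$ and $f$, whatever their dynamics.

### 5.2 Establishing the Upper Bound

Set $r=1+\lceil12\ln T\rceil$ and $g=\tau\lceil\log_2(2T^2/\delta)\rceil$. Let $n$ be the least multiple of $8$ with $n\ge32(d(r+1)+\ln(4/\delta))$. Let $m$ be an integer with $g\le m\le T/(2n)$, and cut from the sample $n$ blocks of length $m$ separated by gaps of length $g$.

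Let $\hat x(G,f)$ be the $(3n/8)$-th largest of the $n$ values of $D_{G,f}$ on these blocks. Starting from any singleton $G_1$, define
$$G_{j+1}=G_j\cup\{f_{j+1}\},\qquad f_{j+1}\in\arg\max_{f\in\mathcal F}\hat x(G_j,f).$$

**Proposition 2.** *Under A.1 and A.2, with probability at least $1-\delta$,*
$$\mathbb EU_{G_r}([1,m])\le mR^*+40(c+g+1),$$
*where the expectation is over an independent copy of the process.*

The reset cost is computed in hindsight. The next result attains it online.

**Proposition 3.** *Let $m\in[2,T]$ be a power of two, and suppose that all losses are multiples of $1/m$. Let $|G|\le r$, $k\le K$ and $c=C\lambda^{5/2}\sqrt{mK/k}$. There is a predictor with $O(k\lambda^9)$ bits whose expected total loss on every fixed sequence $z_1,\dots,z_m$ is at most $U_G([1,m])+c$.*

This predictor runs copies of the members of $G$ from random states, discards the redundant ones and aggregates the rest. Guessing a state at random is also used by Feige, Koren and Tennenholtz (2014) in a bandit problem. Theorem 1 follows by taking $m$ of order $T/n$.

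### 5.3 Establishing the Lower Bound

Let $\Gamma$ be an abelian group with $N\ge2$ elements, and let $\xi:\Gamma\to\{\pm1\}$ be a random function. In the *coordinate version*, $\Gamma=\mathbb Z_N$ and the values of $\xi$ are independent fair signs. In the *parity version*, $\Gamma=\mathbb F_2^b$ and $\xi$ is a uniformly random character. A *sample with index $J$* is a pair $(\xi,\xi(J)\zeta)$, where $\zeta$ is an independent sign with mean $\gamma$.

In the *search problem*, $J$ is uniform on $\Gamma$. An algorithm with $2^B$ states reads a fixed number $j<w$ of independent samples with index $J$. Its updates may be randomized and may depend on time. It then sees a fresh $\xi$ and outputs a sign $\hat Y$. Let $V(w)$ be the supremum of $\mathbb E[\hat Y\xi(J)]$ over all such algorithms. The next lemma is a form of the hide-and-seek bound of Shamir (2014).

**Lemma 2.** *In the coordinate version with $\gamma\le1/2$, if $(w-1)\gamma^2B/N\le1/1600$, then $V(w)\le0.76$.*

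We embed the search problem in two families of processes. Both have a parameter $\theta\in\Gamma^A$, and we put $\theta(0)=0$. The symbols $a_t$, $t\in\mathbb Z$, are independent. Each equals $0$ with probability $1-p$ and is otherwise uniform on $\{1,\dots,A\}$. The label is $Y_t=\xi_t(J_t)\zeta_t$, where the $\xi_t$ and $\zeta_t$ are independent copies of $\xi$ and $\zeta$.

*Displayed model.* Let $\bar a_t$ be the latest nonzero symbol in $(t-w,t]$, or $0$ if there is none. Put $J_t=\theta(\bar a_t)$ and $X_t=(\bar a_t,\xi_t)$. The memoryless predictor $f_\theta$ outputs $\xi_t(\theta(\bar a_t))$. Assumption A.1 holds for every $\tau\ge w$.

*Hidden model.* The $J_t$ are independent and uniform. Put
$$u_t=J_t-J_{t-1}-\theta(a_t),\qquad X_t=(a_t,u_t,\xi_t).$$
Independently, with probability $1/(10w)$, the input $X_t$ also reveals $J_t$. The predictor $f_\theta$ has state set $\Gamma$. It computes $S_t=S_{t-1}+u_t+\theta(a_t)$, or $S_t=J_t$ if $J_t$ is revealed, and it outputs $\xi_t(S_t)$. Here $\beta(1)=0$, so A.1 holds for every $\tau\ge1$.

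In both models the class is $\{f_\theta:\theta\in\Gamma^A\}$. Under the process with parameter $\theta$ we have $R(f_\theta)=(1-\gamma)/2$. Let $\mathcal I$ be the mutual information, in nats, between a uniform $\theta$ and the training sample.

**Proposition 4.** *In either model, suppose that $\mathcal I+B\le A/800$ and $V(w)\le0.76$. Then for every learner with $B$-bit outputs there is a $\theta$ with*
$$\mathbb ER(\hat P)-R^*\ge\gamma\min\{1,pw\}/22.$$

Neither the sample nor the state can hold most entries of $\theta$. After a typical nonzero symbol, the deployed predictor must therefore solve a new search problem. Three choices of the parameters give the three terms in Theorem 2.

## 6 Conclusions

Stability is the standard route from the dependence properties of the data to those of a recurrent predictor. We have shown that it can be replaced by subadditivity, which every recurrent predictor has. The rate $T^{-1/2}$ survives, and the mixing time moves to a second-order term. What remains is the cost of recovering a lost state, which multiplies the sample size by $1+K/B$. Efficient algorithms, continuous state spaces and the exact role of the input size remain to be studied.

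## Appendix A. Proofs of Sections 3, 4 and 5

**Proof of Theorem 1.** We have $n=O(\lambda d)$ and $2\le g=O(\lambda\tau)$. If $T<4ng$, the claimed excess risk exceeds $1$ for large $C$ and there is nothing to prove. Otherwise let $m$ be the largest power of two not exceeding $T/(2n)$. Then $m>T/(4n)\ge g$.

Round the loss up to a multiple of $1/m$. This raises $R^*$ by at most $1/m$ and does not lower the risk of any predictor. Take $c$ from Proposition 3 and compute $G_r$. Let $\hat P$ be the predictor of Proposition 3 for $G_r$, restarted every $m$ steps. Its randomness is independent of the data. Stationarity and Propositions 2 and 3 give, with probability at least $1-\delta$,
$$R(\hat P)-R^*\le\frac{41(c+g+1)}m=O\Big(\lambda^{5/2}\sqrt{\frac{Kn}{kT}}+\frac{gn}T\Big).$$
The bounds on $n$ and $g$ complete the proof. ∎

**Proof of Lemma 1.** Concatenating two partitions gives the first inequality in
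$$U_G(I\cup I')\le U_G(I)+U_G(I')\le U_G(I\cup I')+c.\tag{3}$$
For the second, cut an optimal partition of $I\cup I'$ at the boundary between $I$ and $I'$. This adds at most one fee. By superadditivity of each $v_{f'}$, it does not increase the loss.

(i) Monotonicity and nonnegativity follow from the definition, and the upper bound follows from $U_G(I')\le|I'|+c$. The function $U_G-v_f$ is subadditive. Splitting the maximizing subinterval at the boundary shows that $D$ is subadditive.

(ii) The first inequality is the choice $I'=I$. For the second, write $I=I_1\cup I'\cup I_2$, where $I'$ attains the maximum. Applying (3) twice gives
$$U_{G\cup\{f\}}(I)\le U_G(I_1)+v_f(I')+c+U_G(I_2)\le U_G(I)-U_G(I')+v_f(I')+3c.$$
The right side equals $U_G(I)-D(I)+3c$. ∎

**Proof of Proposition 1.** Let $t_1$ be the first $t\le m$ with $D([1,t])>x$. Let $t_{j+1}$ be the first $t\le m$ with $D((t_j+g,t])>x$. Let $\mathsf N\le m$ be the number of these times that exist.

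Each interval $[t_j,t_j+g]\cap[1,m]$ has gain at most $g+1+c$. The rest of $[1,m]$ consists of at most $\mathsf N+1$ intervals, each with gain at most $x$. By subadditivity,
$$D([1,m])\le(\mathsf N+1)x+\mathsf N(g+1+c).\tag{4}$$

By hypothesis $\mathbb P(\mathsf N\ge1)\le1/2$. The event $\{t_j=t\}$ depends only on $Z_1,\dots,Z_t$. Monotonicity, mixing and stationarity give
$$\mathbb P(\mathsf N\ge j+1)\le\sum_{t=1}^m\mathbb P\big(t_j=t,\ D((t+g,t+g+m])>x\big)\le\tfrac12\mathbb P(\mathsf N\ge j)+m\beta(g).$$
Summing over $j\le m$ yields $\mathbb E\mathsf N\le\frac12+\frac12\mathbb E\mathsf N+m^2\beta(g)$. Hence $\mathbb E\mathsf N\le2$, and (4) gives the claim. ∎

**Proof of Proposition 2.** We have $\beta(g)\le\delta/(2T^2)$. Decouple the blocks one at a time, as in Yu (1994). This shows that their joint law is within $n\beta(g)\le\delta/2$, in total variation, of the law of independent blocks.

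The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $n$ i.i.d. variables is uniformly within $\epsilon$ of the true one, except with probability $2e^{-2n\epsilon^2}$. Apply it with $\epsilon=1/8$ to each of the at most $2^{d(r+1)}$ pairs $(G,f)$ with $|G|\le r$. By the choice of $n$, with probability at least $1-\delta$ every such pair satisfies
$$\mathbb P\big(D_{G,f}\ge\hat x(G,f)\big)\ge\tfrac14,\qquad\mathbb P\big(D_{G,f}>\hat x(G,f)\big)\le\tfrac12.$$
Here $D_{G,f}$ is evaluated on a fresh block and $\hat x$ is held fixed. Nonnegativity and Proposition 1 then give
$$\tfrac14\hat x(G,f)\le\mathbb ED_{G,f}\le3\hat x(G,f)+2(g+1+c).\tag{5}$$

Let $f^*$ attain $R^*$. Put $\Delta_j=\mathbb EU_{G_j}([1,m])-mR^*$ and $x_j=\hat x(G_j,f_{j+1})$. By (2), Lemma 1(ii), (5) and the greedy choice,
$$\Delta_j\le\mathbb ED_{G_j,f^*}\le3x_j+2(g+1+c).$$
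By Lemma 1(ii) and (5) again,
$$\Delta_{j+1}\le\Delta_j-\tfrac14x_j+3c\le\tfrac{11}{12}\Delta_j+\tfrac16(g+1+c)+3c.$$
Since $\Delta_1\le m+c$ and $(11/12)^{r-1}\le1/T$, we obtain
$$\Delta_r\le(1+c)+2(g+1+c)+36c\le40(c+g+1).\qquad∎$$

**Proof of Proposition 3.** Run $k$ independent pools and aggregate all their copies, as described in Appendix B. The constants defined there satisfy $W=O(k\lambda^4)$ and $M=O(\lambda^4K/k)$.

Let $\eta$ be $\lambda^{5/2}\sqrt{K/(km)}$ rounded up to a multiple of $1/m$. Rounding at most doubles it. If $\eta>1/2$, then $c\ge m$ for $C\ge4$ and any predictor will do. Assume that $\eta\le1/2$.

If a pool exceeds $W/k$ copies, the predictor issues a fixed forecast for the remaining steps. Until then it stores the following:

- a clock;
- for each copy, its member of $G$, its state, its birth time and its score;
- for each pair $i,j$ in the same pool with $\sigma_i\le\sigma_j$, the loss $x_i(\sigma_j)$.

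These data determine every deletion. Each item takes $O(\lambda)$ bits, so the total is $O(k\lambda^9)$.

Fix an optimal partition $I_1,I_2,\dots$ for $U_G([1,m])$, with an optimal predictor and state on each piece. There are at most $m$ pieces. By Lemmas B.2 and B.3, except with probability $2/m$, no pool overflows and the conclusion of Lemma B.3 holds for every piece. On this event, Lemma B.4 bounds the total mixture loss by
$$\sum_j\Big(\min_{f\in G}v_f(I_j)+M+\frac{M\ln(1+mW)}\eta\Big)+2\eta m.$$
The exceptional event adds at most $2$ to the expected loss. For large $C$, both $M+M\ln(1+mW)/\eta$ and $2\eta m+2$ are at most $c$. ∎

**Proof of Lemma 2.** Let $P_i$ be the law with index $i$, and let $P_\circ$ be the law under which the labels are independent fair signs. The likelihood ratio of one sample $(\xi,Y)$ is $1+\gamma Y\xi(i)$.

Consider one update from state $S$ to state $S'$, and put $\mu_i=\mathbb E_\circ[Y\xi(i)\mid S,S']$. Then $P_i(S'\mid S)=P_\circ(S'\mid S)(1+\gamma\mu_i)$. We have $\mathbb E_\circ\mu_i=0$, and $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$. So this update contributes at most $\gamma^2\mathbb E_\circ\mu_i^2$ to the divergence $\mathrm{KL}(P_\circ\|P_i)$ between the laws of the state sequence.

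Under $P_\circ$ the signs $Y\xi(i)$ are independent of each other and of $S$. Pinsker's inequality and superadditivity of mutual information for independent variables give
$$\tfrac12\sum_i\mathbb E_\circ\mu_i^2\le\sum_iI\big(Y\xi(i);S'\mid S\big)\le B\ln2.$$
By the chain rule, the average divergence over $i$ is at most $2(w-1)\gamma^2B/N\le1/800$. The average total variation distance is therefore at most $1/40$. Under $P_\circ$,
$$\mathbb E_\circ\Big[\hat Y\cdot\frac1N\sum_i\xi(i)\Big]\le N^{-1/2}.$$
Hence $V(w)\le2^{-1/2}+2/40\le0.76$. ∎

**Proof of Proposition 4.** Draw $\theta$ uniformly, and regard the learner's own randomness as part of the training sample. Fix a deployment step $t>w$. Since $\zeta_t$ is independent of $(\hat Y_t,\xi_t,J_t)$,
$$\mathbb P(\hat Y_t\ne Y_t)-\frac{1-\gamma}2=\frac\gamma2\,\mathbb E\big[1-\hat Y_t\xi_t(J_t)\big].\tag{6}$$
The integrand on the right is nonnegative.

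Let $E$ be the event that $(t-w,t]$ contains a nonzero symbol, the last one at step $t_0$, and that no index is revealed during $[t_0,t]$. Then
$$\mathbb P(E)\ge0.9(1-e^{-pw})\ge\min\{1,pw\}/2.$$
Condition on $E$ and on $t_0$. This conditioning concerns only the symbols and revelation events in $[t_0,t]$. The symbol $a_{t_0}$ is uniform on $\{1,\dots,A\}$. It is independent of $\theta$, the training sample and the deployment before $t_0$.

Put $J=\theta(a_{t_0})$. Let $\Omega$ consist of the training sample, the state of $\hat P$ after step $t_0-1$, and $a_{t_0}$. In the hidden model, also include $J_{t_0-1}$ and $u_{t_0},\dots,u_t$. The variable $J_{t_0-1}$ is independent of $\theta$ and the training sample. The variables $u_{t_0},\dots,u_t$ are independent and uniform given $\theta$ and the other components of $\Omega$. The state has entropy at most $B\ln2$, and the entries of $\theta$ are independent. Therefore
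$$I(J;\Omega)\le(\mathcal I+B)/A\le1/800.$$
By Pinsker's inequality, the law of $(J,\Omega)$ is within $1/40$ of the product of its marginals.

For $s\in[t_0,t]$ we have $J_s=J+o_s$, where $o_s$ is determined by $\Omega$. Indeed, $o_s=0$ in the displayed model, and $o_s=J_{t_0-1}+u_{t_0}+\dots+u_s$ in the hidden model. A sample with index $J$ can be turned into one with index $J+o_s$, and a forecast can be turned back, without knowing $J$. In the coordinate version one shifts the coordinates. In the parity version one multiplies by $\xi(o_s)$.

Given $\Omega$, the predictor is thus a search algorithm with $2^B$ states that reads $t-t_0<w$ samples. Under the product law its correlation with $\xi_t(J_t)$ is at most $V(w)$. Under the true law it is at most $0.76+2/40=0.81$. The right side of (6) is therefore at least
$$0.095\,\gamma\,\mathbb P(E)\ge\gamma\min\{1,pw\}/22.$$
Average over $t$ and apply the reverse Fatou lemma. The bound holds on average over $\theta$, and hence for some $\theta$. ∎

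**Proof of Theorem 2.** We use the coordinate version with $A=\lfloor d/\log_2N\rfloor$, so the class has at most $2^d$ members. In each case below $\log_2N\le\lambda_0$. For large $C$, the hypothesis on $d$ gives $A\ge d/(2\lambda_0)$ and $A\ge3200\max\{B,\ln N\}$.

Given the symbols, the training sample depends on $\theta$ only through the entries whose symbols appear in it. Their expected number is at most $1+pT$. Hence
$$\mathcal I\le(1+pT)\ln N.\tag{7}$$
With $p=p_0:=\min\{1,A/(3200T\ln N)\}$, it follows that $\mathcal I+B\le A/800$. In each of the next three cases the condition of Lemma 2 holds, and we apply Proposition 4.

(a) Take the displayed model with $N=2$, $p=w=1$ and $\gamma=\min\{1/2,\sqrt{d/(1600T)}\}$. Given $\theta$, the observations are independent. Each has divergence at most $\gamma^2$ from the law with a fair label. So $\mathcal I\le T\gamma^2\le A/1600$, and again $\mathcal I+B\le A/800$. The excess risk is at least $\gamma/22$.

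(b) Take the displayed model with $N=400B\tau$, $w=\tau$, $\gamma=1/2$ and $p=p_0$. The excess risk is at least $\min\{1,p_0\tau\}/44$. This is at least a constant times $\min\{1,\tau d/(\lambda_0^2T)\}$.

(c) If $K>B$, take the hidden model with $N=K$, $p=p_0$, $w=\lceil1/p_0\rceil$ and $\gamma=\min\{1/2,\sqrt{p_0K/(1600B)}\}$. The excess risk is at least $\gamma/22$. This is at least a constant times $\min\{1,\lambda_0^{-1}\sqrt{Kd/(BT)}\}$.

If $K\le B$, case (a) already gives the bound in (c). The class with the largest of the three bounds proves the theorem. ∎

**Proof of Corollary 1.** (i) Round the loss as in the proof of Theorem 1. The conditions on $m$ and $T$ give $g\le m\le T/(2n)$. At every time in a block, start a copy of every member of $G_r$ from every state, and never delete a copy. There are at most $rKm$ copies.

Lemma B.4, with $\eta$ of order $\sqrt{(b+\log T)/m}$, bounds the expected loss on the block by $U_{G_r}([1,m])+c$ for a fee $c=O(\sqrt{m(b+\log T)})$. All scores are functions of the observations in the current block, so it suffices to store those. Proposition 2 gives an excess risk of $O((c+g+1)/m)$, which is at most $\varepsilon$ for large $C$.

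(ii) Raz (2016) proves that there is $\kappa>0$ with the following property. Suppose that a branching program of width at most $2^{b^2/25}$ reads at most $2^{\kappa b}$ uniformly random linear equations in a uniform $J\in\mathbb F_2^b$. Then it outputs $J$ with probability $O(2^{-\kappa b})$. By averaging, the same holds for randomized programs.

Use the hidden model in the parity version, with $\gamma=1$, $A=3200b^2$, $p=2^{-\kappa b}$ and $w=\lceil1/p\rceil$. Then $d=Ab$, $a=O(b)$ and $R^*=0$. The bound (7) applies here as well and gives $\mathcal I+B\le2b+b^2/25\le A/800$.

Let $\pi$ be the posterior of $J$ given the final state of a search algorithm. Orthonormality of the characters gives
$$\mathbb E[\hat Y\xi(J)]\le\mathbb E\|\pi\|_2\le\big(\mathbb E\max_i\pi(i)\big)^{1/2}=O(2^{-\kappa b/2}).$$
So $V(w)\le0.76$ for large $b$, and Proposition 4 applies. ∎

## Appendix B. Relays, Pools, Aggregation

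The dyadic merging, the random filter and the use of passive copies below are due to Peng and Rubinstein (2023).

Fix the data $z_1,\dots,z_m$, with $m=2^h$. Time $t$ is the instant after step $t$. A *copy* $i$ is a member of $G$ that is started in some state at a birth time $\sigma_i\in\{0,\dots,m-1\}$ and run on the later observations. At the current time $t$, write $x_i(u)$ for its loss on $(u,t]$, where $\sigma_i\le u\le t$.

A *relay* for copy $j$ is a list of other copies $i_0,\dots,i_l$ with $l\le h$ and
$$\sigma_{i_0}\le\sigma_j\le\sigma_{i_1}\le\dots\le\sigma_{i_l}.$$
It follows $i_0$ from time $\sigma_j$ and changes to each later member at that member's birth. A set of copies *dominates* $j$ if it contains a relay for $j$ whose loss on $(\sigma_j,t]$ is at most $x_j(\sigma_j)+1$.

Set
$$\rho=6+\lceil\log_2(km^2)\rceil,\qquad q=\frac1{2h\rho},\qquad H=\frac{4(h+1)}q,$$
$$W=k(2h+1)H,\qquad n_0=\Big\lceil\frac{4hrK}k\Big\rceil,\qquad M=3h^2n_0.$$

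A *pool* does the following at each time $t=0,\dots,m-1$.

1. *Reviews.* If $t>0$, take each $j\ge1$ such that $2^j$ divides $t$, in increasing order. The living copies born in the open interval $(t-2^j,t)$ form a group, which undergoes $\rho$ rounds. In a round, each living member is marked independently with probability $q$. Every unmarked member dominated by the marked set is then deleted.
2. *Births.* A Poisson number of copies with mean one is born. Each is chosen uniformly and independently among the pairs of a member of $G$ and one of its states.

A copy takes part in at most $h\rho$ rounds. For the analysis we draw $h\rho$ marks for it at birth, and we call it *passive* if none of them is set. This happens with probability $(1-q)^{h\rho}\ge1/2$.

**Lemma B.1 (Relays).** *In any set $F$ of living copies, at most $h+1$ members $j$ are not dominated by $F\setminus\{j\}$.*

**Proof.** Suppose there are $h+2$ such members, and number them in order of birth. For $j\ge2$ put
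$$y_j=\min_{i<j}x_i(\sigma_j)-x_j(\sigma_j).$$
Consider the relay for $j$ that starts with a minimizing $i$ and continues with $j+1,\dots,h+2$. It has at most $h+1$ members. The change to member $j'$ from an earlier member alters its loss by at most $-y_{j'}$. Its loss is therefore at most $x_j(\sigma_j)+y_j-\sum_{j'>j}y_{j'}$.

Since $j$ is not dominated, $y_j>1+\sum_{j'>j}y_{j'}$. Backward induction gives $y_j>2^{h+2-j}$. So $y_2>m$, which is impossible. ∎

**Lemma B.2 (Size).** *With probability at least $1-1/m$, none of the $k$ pools ever holds more than $W/k$ copies.*

**Proof.** Consider a round that starts with at most $3H$ copies, and let $F$ be its marked set. The event that $F\setminus\{j\}$ dominates $j$ is independent of the mark of $j$. Hence the expected number of unmarked survivors equals $(1-q)/q$ times the expected number of $j\in F$ not dominated by $F\setminus\{j\}$. This is the sampling identity of Gärtner and Welzl (2001).

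By Lemma B.1 and $q\le1/12$, the expected number of survivors is at most $3qH+(h+1)/q\le H/2$. So, given the earlier rounds, the round ends with at most $H$ copies with probability at least $1/2$. Rounds never add copies. A review that starts with at most $3H$ copies therefore ends with at most $H$, except with probability $2^{-\rho}$.

The number of births at one time exceeds $H$ with probability at most $e\,2^{-H}\le2^{-\rho}$. Each group is the union of two groups already reviewed (empty when $j=1$) and the copies born at its midpoint. A pool has fewer than $m$ reviews. By induction and a union bound, except with probability $2km2^{-\rho}\le1/m$, all sets of births and all reviewed groups have size at most $H$.

Finally, the binary expansion of $t$ splits $[0,t]$ into at most $h+1$ single times and $h$ open intervals, each of which is empty or already reviewed. ∎

**Lemma B.3 (Paths).** *Fix an interval $I=(u,u']\subseteq[1,m]$, a predictor $f\in G$ and a state $s$. With probability at least $1-m^{-2}$, the interval $I$ can be split into at most $M$ pieces with the following properties. Each piece is either a single step, charged loss $1$, or is charged the loss of a copy that is alive throughout it. The total charge is at most $L_f(s,I)+M$.*

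**Proof.** Let $s_t$ be the state of $f$ at time $t$ when $s_u=s$. Consider one pool, and condition on its non-passive copies and their marks. Passive copies never cause a deletion. The conditioning therefore fixes the fate of all non-passive copies. For each $t\in[u,u')$, it also fixes the time $e(t)\le\infty$ at which a passive copy of $f$ born at $t$ in state $s_t$ would be deleted. By Poisson thinning, the numbers of such copies actually born are still independent Poisson variables, with means at least $1/(2rK)$.

Define a walk from $u$ to $u'$. If $e(t)\le u'$, jump from $t$ to $e(t)$. Otherwise call $t$ *lasting* and step to $t+1$. The walk is fixed by the conditioning.

For a jump, $t$ lies in an open interval $(e(t)-2^j,e(t))$ with $2^j$ dividing $e(t)$. Thus $2^j$ does not divide $t$, and the jump increases the largest power of two that divides the current time. There are therefore at most $h$ consecutive jumps.

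Each jump comes with a dominating relay of at most $h+1$ non-passive copies. These copies are in the pool whether or not the passive copy was born. The loss of the relay exceeds that of the trajectory $(s_t)$ over the same steps by at most $1$.

If the walk has fewer than $n_0$ lasting times, use all its relays and single steps. Otherwise, with probability at least $1-e^{-n_0/(2rK)}$, a passive copy of $f$ is born in state $s_t$ at one of the first $n_0$ lasting times $t$. In that case use the walk up to $t$ and follow this copy until $u'$.

In both cases there are at most $n_0(1+h(h+1))\le M$ pieces, and the additional charge is at most $n_0(1+h)\le M$. The pools are independent. All of them fail with probability at most $e^{-kn_0/(2rK)}\le e^{-2h}\le m^{-2}$. ∎

The copies are combined by exponential weights for specialists, with a floor that allows tracking (Freund et al., 1997; Herbster and Warmuth, 1998). Let $\eta\in(0,1/2]$ be a multiple of $1/m$. Each copy has a score $Q_i$, which is zero at birth. At step $t$ the predictor follows the living copy $i$ with probability proportional to $e^{\eta Q_i}$. If no copy is alive, it issues a fixed forecast.

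Let $\ell_{i,t}$ be the loss of copy $i$ and let $\bar\ell_t$ be the mixture loss. Let $\tilde\ell_t$ be $\bar\ell_t$ rounded down to a multiple of $1/m$. The update is
$$Q_i\leftarrow\max\{0,\ Q_i+\tilde\ell_t-\ell_{i,t}-\eta\}.$$
The scores remain multiples of $1/m$ in $[0,m]$.

**Lemma B.4 (Aggregation).** *Suppose that at most $W'$ copies are alive at any step. If copy $i$ is alive throughout an interval $I$, then*
$$\sum_{t\in I}(\bar\ell_t-\ell_{i,t})\le\frac{\ln(1+mW')}\eta+2\eta|I|.$$

**Proof.** Let $\Phi=\sum_j(e^{\eta Q_j}-1)$, summed over the living copies. Births and deletions do not increase $\Phi$. As in Cesa-Bianchi, Mansour and Stoltz (2007), we use $e^{x-x^2}\le1+x$ for $x\ge-1/2$. The updated score $Q_j'$ then satisfies
$$e^{\eta Q_j'}-1\le e^{\eta(Q_j+\tilde\ell_t-\ell_{j,t}-\eta)}\le e^{\eta Q_j}\big(1+\eta(\tilde\ell_t-\ell_{j,t})\big).$$
Since $\sum_je^{\eta Q_j}(\tilde\ell_t-\ell_{j,t})\le0$, each step increases $\Phi$ by at most $W'$. Thus every score is at most $\ln(1+mW')/\eta$.

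The score of $i$ at the end of $I$ is at least $\sum_{t\in I}(\tilde\ell_t-\ell_{i,t}-\eta)$. The claim follows because $\bar\ell_t\le\tilde\ell_t+1/m\le\tilde\ell_t+\eta$. ∎

## References

Akman, K., Feldman Starosta, J., Saldi, N. and Yüksel, S. (2026). When can optimally trained Transformers achieve near-lossless token prediction for non-Markovian data? arXiv:2610.41038.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.

Eringis, D., Leth, J., Tan, Z.-H., Wisniewski, R. and Petreczky, M. (2024). PAC-Bayes generalisation bounds for dynamical systems including stable RNNs. *AAAI*.

Fatollah Pour, A. and Ashtiani, H. (2023). On the role of noise in the sample complexity of learning recurrent neural networks: exponential gaps for long sequences. *NeurIPS*.

Feder, M., Merhav, N. and Gutman, M. (1992). Universal prediction of individual sequences. *IEEE Transactions on Information Theory* 38.

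Feige, U., Koren, T. and Tennenholtz, M. (2014). Chasing ghosts: competing with stateful policies. *FOCS*.

Feng, P. and Meng, C. (2026). Recursive memory for prediction and generation. arXiv:2611.13760.

Freund, Y., Schapire, R., Singer, Y. and Warmuth, M. (1997). Using and combining predictors that specialize. *STOC*.

Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry* 25.

Gonon, L., Grigoryeva, L. and Ortega, J.-P. (2020). Risk bounds for reservoir computing. *Journal of Machine Learning Research* 21.

Herbster, M. and Warmuth, M. (1998). Tracking the best expert. *Machine Learning* 32.

Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Mathematica* 52.

Koiran, P. and Sontag, E. (1998). Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics* 86.

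Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.

McDonald, D., Shalizi, C. and Schervish, M. (2017). Nonparametric risk bounds for time-series forecasting. *Journal of Machine Learning Research* 18.

Meir, R. (2000). Nonparametric time series prediction through adaptive model selection. *Machine Learning* 39.

Miller, J. and Hardt, M. (2019). Stable recurrent models. *ICLR*.

Nagaraj, D., Wu, X., Bresler, G., Jain, P. and Netrapalli, P. (2020). Least squares regression with Markovian data: fundamental limits and algorithms. *NeurIPS*.

Peng, B. and Rubinstein, A. (2023). Near optimal memory-regret tradeoff for online learning. *FOCS*.

Peng, B. and Zhang, F. (2023). Online prediction in sub-linear space. *SODA*.

Raz, R. (2016). Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NIPS*.

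Sharan, V., Kakade, S., Liang, P. and Valiant, G. (2018). Prediction with a short memory. *STOC*.

Srinivas, V., Woodruff, D., Xu, Z. and Zhou, S. (2022). Memory bounds for the experts problem. *STOC*.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability* 22.

Ziemann, I. and Tu, S. (2022). Learning with little mixing. *NeurIPS*.
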